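# Limits of relaxed methods for solving inconsistent split feasibilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean spaces, the CQ method converges to a least-squares solution of a split feasibility problem whenever one exists. Relaxed CQ methods see the sets only through values and subgradients of convex functions, and are usually analysed for consistent problems. We prove that they cannot inherit the guarantee of the CQ method. Already in $\mathbb R^3$, with $C^\infty$ data, no method using only local information converges to a least-squares solution on every problem that has one. No such method finds the optimal value of all these problems in the limit either. Both statements hold for randomized methods with success probability $3/4$. We then give two exact criteria. The problems described by a family of error bounds admit a convergent method if and only if a single error bound dominates the family. When $Q$ is known, the problems with a $d$-dimensional set $C\subseteq\mathbb R^k$ admit one if and only if $d\in\{0,1,k\}$. The first criterion is attained by a relaxed CQ method with alternated inertia, which uses one half-space per set in each iteration.

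**Keywords** Split feasibility problems · Relaxed CQ methods · Inconsistent constraints · Error bounds · Alternated inertia

## 1 Introduction

Let $A$ be a real $m\times k$ matrix, and let $C\subseteq\mathbb R^k$ and $Q\subseteq\mathbb R^m$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [9] asks for $x\in C$ with $Ax\in Q$. Noise or conflicting requirements may leave no such point. One then considers

$$\Delta:=\inf_{x\in C}\operatorname{dist}(Ax,Q),\qquad S:=\{x\in C:\operatorname{dist}(Ax,Q)=\Delta\}.\tag{1}$$

We call $\Delta$ the *gap*. The problem is *solvable* if $S\ne\emptyset$, and *consistent* if, in addition, $\Delta=0$. Byrne [6] proved that the CQ method

$$x_{n+1}=P_C\big(x_n-\tau A^t(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2,\tag{2}$$

converges to a point of $S$ on every solvable problem.

The projections in (2) can be expensive. Suppose that

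$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\},$$

where $c$ and $q$ are finite convex functions. Yang [25], following Fukushima [15], replaced the sets by half-spaces obtained from subgradients of $c$ and $q$. Later work added line searches [22], adaptive steps [18] and inertia [13]. Shehu and Gibali [23] introduced alternated inertia, which keeps the even iterates Fejér monotone. All these convergence theorems assume consistency.

This assumption matters for the LASSO problem used as a test in [23], which is consistent only if its optimal value is zero. Take $A=I$, $c(x)=\|x\|_1-1$ and $q(y)=\|y-(2,0)\|$ in the plane. Then $S=\{(1,0)\}$. For every $\tau\in(0,2)$, however, Yang's method has the two-cycle $(1+\tau/2,\pm\tau/2)$.

It is natural to ask whether some better relaxed method recovers Byrne's theorem in full. Related methods for constrained and hierarchical minimization converge under additional hypotheses, such as a Slater point [2,15], a bounded solution set [24], or growth and error bound conditions [1,7,20]. See [11] for a survey of inconsistent feasibility problems and [8,27] for recent work.

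We show that the answer is negative, whatever steps, inertia, memory or randomization are used, and we determine when it becomes positive.

1. No method using local information on $c$ and $q$ converges to a solution on all solvable problems. This holds with $k=3$, $Q$ a half-line, $c\in C^\infty$ and $C$ a compact quadrilateral. If $C$ may be an unbounded polyhedron, even $\Delta$ cannot be found in the limit (Theorem 4.4).
2. The solvable problems satisfying an error bound from a given family admit a convergent method exactly when one error bound dominates the family (Theorem 4.5).
3. When $Q$ is known, the solvable problems with $\dim C=d$ admit a convergent method exactly when $d\in\{0,1,k\}$ (Theorem 4.6). Thus dimension three in item 1 is optimal.
4. An explicit relaxed CQ method attains the criterion in item 2. One fixed version converges on every solvable problem that is consistent, has a unique solution, or has analytic or semialgebraic data (Corollary 3.4).

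The closest negative result that we know is due to Zhang, Chen, Xu and Zhang [26]. They show that zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. That leaves open convergence on each individual problem, which is what we exclude. Bolte and Pauwels [5] give smooth convex counterexamples for particular methods. Our adversary waits for a method to commit and then changes the problem invisibly. This pattern goes back to Gold [16] and is also used in spectral computation [3].

Section 2 contains the definitions. The algorithm is analysed in Sect. 3. The impossibility theorem and the two criteria are proved in Sect. 4, and Sect. 5 collects consequences and limitations.

## 2 Preliminaries

Write $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. The projection onto a nonempty closed convex set $E$ satisfies

$$\langle x-P_Ex,\,z-P_Ex\rangle\le0\qquad(z\in E).\tag{3}$$

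Subgradients of a finite convex function on a Euclidean space are bounded on bounded sets.

**Definition 2.1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A problem has *error bound* $\omega$ if for each $R$ there is $K$ such that

$$\operatorname{dist}(x,C)\le K\omega(c(x)^+),\qquad \operatorname{dist}(y,Q)\le K\omega(q(y)^+)\qquad(\|x\|,\|y\|\le R).$$

A family $\Omega$ of moduli is *dominated* if there is a modulus $\omega_*$ such that each $\omega\in\Omega$ satisfies $\omega(s)=O(\omega_*(s))$ as $s\downarrow0$.

The constants $K$ are never assumed to be known. By concavity, the linear error bound $\omega(s)=s$ implies every other one. It holds for functions that take a negative value and, by Hoffman's theorem [17], for maxima of finitely many affine functions.

Every problem has some error bound. Indeed, let $\omega_R(s)$ be the infimum of $a+bs$ over all $a,b\ge0$ such that $\operatorname{dist}(\cdot,C)\le a+bc^+$ and $\operatorname{dist}(\cdot,Q)\le a+bq^+$ on the balls of radius $R$. This function is bounded and concave, and it tends to zero at zero by compactness. One may take

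$$\omega(s)=s+\sum_{R\ge1}2^{-R}\frac{\omega_R(s)}{1+\sup\omega_R}.$$

**Lemma 2.2** *For a modulus $\omega$, put $\widetilde\omega(\tau)=\sup_{e\ge0}\{\tau\omega(e)-e^2\}$. This function is nonnegative and nondecreasing, and:*

(i) *$K\tau\omega(e)-e^2\le K^2\widetilde\omega(\tau)$ for $K\ge1$ and $e\ge0$;*

(ii) *$\widetilde\omega(\tau)\le\tau\omega(\sqrt\tau)\big(1+\omega(\sqrt\tau)\big)$. In particular, $\widetilde\omega(\tau)=o(\tau)$ as $\tau\downarrow0$.*

*Proof* For (i), use $\omega(e)\le K\omega(e/K)$. For (ii), use $\omega(e)\le\omega(\sqrt\tau)(1+e/\sqrt\tau)$ and maximize over $e$. □

We use the local oracle model of Nemirovski and Yudin [21].

**Definition 2.3** A *local method* knows $A$. In step $n$ it queries a point of $\mathbb R^k$ and a point of $\mathbb R^m$, receives the germs of $c$ and $q$ there, and reports a point $x_n$ and a number $\gamma_n$. Its decisions may depend on all answers received and on a random seed. We require only that its queries and reports are random variables whenever the successive answers are taken from a fixed list of convex functions.

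The method *solves* a problem if, with probability at least $3/4$, $\{x_n\}$ converges to a point of $S$. It *finds the gap* if $\gamma_n\to\Delta$ with probability at least $3/4$.

Two functions have the same germ at a point if they agree near it. The germ determines the value, the subdifferential and all existing derivatives. Hence the model includes relaxed CQ methods with a local choice of subgradients, as well as bundle and higher-order methods. Memory and computation are unrestricted.

## 3 The algorithm

Define

$$D=C\times Q,\qquad M(x,y)=Ax-y.$$

For a solvable problem, let $Z$ be the set of minimizers of $\|Mw\|$ over $D$. The convex set $M(D)$ has a unique element $v$ of least norm. Therefore

$$\|v\|=\Delta,\qquad Z=\{(x,Ax-v):x\in S\}.$$

Fix a nonincreasing function $\Lambda:[1,\infty)\to(0,\infty)$ with

$$\int_1^\infty\Lambda(s)\,ds=\infty,\qquad\int_1^\infty\Lambda(s)^2\,ds<\infty.\tag{4}$$

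---

**Algorithm 1** Relaxed CQ method for possibly inconsistent problems

1. Choose $w_0=(x_0,y_0)$, a radius $R>0$ and numbers $0\le\theta_n\le\theta<1$. Set $s_{-1}=1$ and $n=0$.
2. Given $w_n=(x_n,y_n)$, choose $\xi_n\in\partial c(x_n)$ and $\xi_n'\in\partial q(y_n)$, and form
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(y_n)+\langle\xi'_n,y-y_n\rangle\le0\}.$$
3. Compute
$$r_n=Ax_n-y_n,\qquad g_n=(A^tr_n,-r_n),\qquad s_n=s_{n-1}+\|g_n\|^2,\qquad\tau_n=\Lambda(s_n).$$
4. Compute
$$z_n=P_{C_n\times Q_n}(w_n-\tau_ng_n),\qquad\bar w_{n+1}=z_n+\theta_n(z_n-w_n).$$
5. If $\|\bar w_{n+1}-w_0\|\le R$, set $w_{n+1}=\bar w_{n+1}$. Otherwise *restart*: set $w_{n+1}=w_0$ and double $R$. Increase $n$ and return to 2.

---

**Remark 3.1** (a) Suppose that $\theta_n=0$ for odd $n$. Away from restarts, we then have $w_{n+1}=z_n+\theta_n(z_n-z_{n-1})$ for even $n\ge2$. This is the alternated inertia used in [23]. No estimate of $\|A\|$ is needed.

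(b) The ingredients are known. The second variable appears in relaxed split equality methods [19], the accumulated gradients come from AdaGrad [14], and Step 5 is the expanding truncation of Chen and Zhu [12]. Condition (7) below is of the type used in [1,7].

### 3.1 Convergence analysis

Put

$$e_n=\|z_n-w_n\|,\qquad p_n=\langle r_n,r_n-v\rangle,\qquad\kappa=1-\theta^2,\qquad\alpha_n=\frac8\kappa\tau_n^2\|g_n\|^2.$$

For every nonnegative nondecreasing $G$, the definition of $s_n$ gives

$$\sum_nG(\tau_n)\|g_n\|^2\le\int_1^\infty G(\Lambda(s))\,ds.\tag{5}$$

In particular, $\sum\alpha_n<\infty$.

**Lemma 3.2** *Suppose that the problem is solvable.*

(i) *For every $w^*\in Z$,*
$$\|\bar w_{n+1}-w^*\|^2\le\|w_n-w^*\|^2-\frac\kappa2e_n^2-2\tau_np_n^++4\tau_np_n^-+\alpha_n.\tag{6}$$

(ii) *$p_n^-\le\|r_n\|(\Delta-\|r_n\|)^+$ and $\Delta-\|r_n\|\le\|M\|\operatorname{dist}(w_n,D)$.*

(iii) *For $w_n$ in a fixed bounded set, $c(x_n)^+$ and $q(y_n)^+$ are $O(e_n)$. Any limit of iterates along which $e_n\to0$ and $p_n^+\to0$ belongs to $Z$.*

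(iv) *If $\{w_n\}$ is bounded, then $\sum\tau_n=\infty$.*

*Proof* (i) Since $D\subseteq C_n\times Q_n$, inequality (3) gives

$$\langle w_n-z_n,w_n-w^*\rangle\ge e_n^2+\tau_n\langle g_n,z_n-w^*\rangle\ge e_n^2+\tau_np_n-\tau_n\|g_n\|e_n.$$

With $\lambda=1+\theta_n\in[1,2)$, we have $\bar w_{n+1}=w_n+\lambda(z_n-w_n)$. Hence

$$\|\bar w_{n+1}-w^*\|^2\le\|w_n-w^*\|^2-\lambda(2-\lambda)e_n^2-2\lambda\tau_np_n+4\tau_n\|g_n\|e_n.$$

Now use $\lambda(2-\lambda)\ge\kappa$ and $4\tau_n\|g_n\|e_n\le\kappa e_n^2/2+\alpha_n$.

(ii) The first inequality follows from Cauchy–Schwarz. The second follows from $\Delta\le\|MP_Dw_n\|$.

(iii) Since $z_n\in C_n\times Q_n$, we have $c(x_n)\le\|\xi_n\|e_n$ and $q(y_n)\le\|\xi_n'\|e_n$. A limit $w$ of the stated kind therefore lies in $D$ and satisfies $\langle Mw,Mw-v\rangle\le0$. This gives $\|Mw\|\le\Delta$, so $w\in Z$.

(iv) In this case $s_n=O(n)$. Apply (4) and the monotonicity of $\Lambda$. □

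**Theorem 3.3** *Apply Algorithm 1 to a solvable problem.*

(a) *If the problem is consistent, then $\{x_n\}$ converges to a point of $S$ and $\inf\tau_n>0$.*

(b) *If the problem has an error bound $\omega$ with*
$$\int_1^\infty\widetilde\omega(\Lambda(s))\,ds<\infty,\tag{7}$$
*then $\{x_n\}$ converges to a point of $S$.*

(c) *If $S$ is bounded, then $\operatorname{dist}(x_n,S)\to0$.*

*In each case, $\|r_n\|\to\Delta$.*

*Proof of (a) and (b).* We claim that for each ball $\mathcal B$ there is a nonnegative summable sequence $\{\beta_n\}$ such that

$$\|\bar w_{n+1}-w^*\|^2\le\|w_n-w^*\|^2-\frac\kappa4e_n^2-2\tau_np_n^++\beta_n\tag{8}$$

whenever $w_n\in\mathcal B$ and $w^*\in Z$.

If $\Delta=0$, then $p_n^-=0$ and the claim follows from (6). Suppose that $\Delta>0$. The error bound and Lemma 3.2(iii) give $\operatorname{dist}(w_n,D)\le K_1\omega(e_n)$, where the constants $K_i$ may depend on $\mathcal B$ but not on $n$.

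If $\|r_n\|\ge\Delta/2$, then also $\|g_n\|\ge\Delta/2$. Lemma 3.2(ii) gives $p_n^-\le\Delta\|M\|K_1\omega(e_n)$. By Lemma 2.2(i),

$$4\tau_np_n^--\frac\kappa4e_n^2\le K_2\widetilde\omega(\tau_n)\le K_3\widetilde\omega(\tau_n)\|g_n\|^2.$$

If $\|r_n\|<\Delta/2$, then $\operatorname{dist}(w_n,D)\ge\Delta/(2\|M\|)$. Hence $e_n\ge e_*$ for a constant $e_*>0$, and

$$4\tau_np_n^-\le\frac{4\Delta}{e_*}\tau_n\|g_n\|e_n\le\frac\kappa4e_n^2+K_4\tau_n^2\|g_n\|^2.$$

The claim now follows from (5)–(7).

Fix $w^*\in Z$, and let $\mathcal B$ have centre $w^*$ and radius $\|w_0-w^*\|+1$. Suppose that there are infinitely many restarts. Choose one after which the remaining $\beta_n$ sum to at most $1$ and $R>2\|w_0-w^*\|+1$. Induction in (8) shows that every later $\bar w_n$ lies in $\mathcal B$. Thus no further restart occurs, a contradiction.

There are therefore finitely many restarts, and $\{w_n\}$ is bounded. Apply (8) on a ball containing all iterates. It shows that $\|w_n-w^*\|$ converges for each $w^*\in Z$, and that

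$$\sum e_n^2<\infty,\qquad\sum\tau_np_n^+<\infty.$$

By Lemma 3.2(iii) and (iv), some cluster point belongs to $Z$. The whole sequence then converges to that point.

In case (a), $p_n=\|r_n\|^2$, so $\sum\tau_n\|g_n\|^2<\infty$. With $L=\sup\|g_n\|^2$, this sum is at least $\int_1^{\sup s_n}\Lambda(s+L)\,ds$. Hence $\{s_n\}$ is bounded and $\inf\tau_n>0$.

*Proof of (c).* Now $Z$ is compact. Put $d(w)=\operatorname{dist}(w,Z)$ and $\nu_n=4\Delta\tau_n\|g_n\|+\alpha_n$, so that $\nu_n\to0$. By (6) and Lemma 3.2(ii),

$$d(\bar w_{n+1})^2\le d(w_n)^2-\frac\kappa2e_n^2+\nu_n.\tag{9}$$

Fix $0<a<b$. By compactness and Lemma 3.2(iii), there is $\delta>0$ such that $\max\{e_n,p_n\}\ge\delta$ whenever $a\le d(w_n)\le b$. Use (6) if $p_n\ge\delta$, and (9) otherwise. Since $\tau_n\le\Lambda(1)$, we obtain $\delta'>0$ such that, for all large $n$,

$$d(\bar w_{n+1})^2\le d(w_n)^2-\delta'\tau_n+\alpha_n\quad\text{if }a\le d(w_n)\le b.\tag{10}$$

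Suppose that $d(w_N)\le a$ at a sufficiently large index $N$. Until the next restart, (9) and (10) give

$$d(\bar w_{n+1})^2\le a^2+\sup_{i\ge N}\nu_i+\sum_{i\ge N}\alpha_i<b^2.\tag{11}$$

Taking $a>d(w_0)$ excludes infinitely many restarts, as before. Thus $\{w_n\}$ is bounded and $\sum\tau_n=\infty$.

Now take any $a>0$ and $b>\max\{a,\sup d(w_n)\}$. By (10), $d(w_n)<a$ infinitely often. By (11), $\limsup d(w_n)\le a$. Hence $d(w_n)\to0$.

In all three cases $\operatorname{dist}(w_n,Z)\to0$, which gives $r_n\to v$. □

**Corollary 3.4** *With $\Lambda(s)=1/s$, Algorithm 1 converges to a solution of every solvable problem that is consistent, has a unique solution, or has each of $c$ and $q$ real analytic or semialgebraic.*

*Proof* Only the last case needs an argument. The Łojasiewicz inequality [4, Sect. 6] states that on each ball, $\operatorname{dist}(x,C)\le K(c(x)^+)^a$ for some $K,a>0$, and likewise for $q$. Thus the problem has the error bound $\omega(s)=(\log(1/s))^{-2}$ on $(0,e^{-3}]$, extended as a constant to the right. Lemma 2.2(ii) gives $\widetilde\omega(1/s)=O(1/(s\log^2s))$, so (7) holds. □

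## 4 Limits of relaxed methods

### 4.1 The hard problems

Write points of $\mathbb R^3$ as $x=(u,h,t)$, and take

$$Ax=h,\qquad q(y)=y,\qquad Q=(-\infty,0].\tag{12}$$

The set $C$ will lie in a plane $t=\zeta$ that the method never queries. A function of $t$ will then conceal constraints of sufficiently small weight.

Fix a convex $C^\infty$ function $\rho$ with $\rho(s)=s^+$ for $|s|\ge1/2$. Note that $\rho(s)\ge s^+$ and $0\le\rho'\le1$.

**Lemma 4.1** *There is a countable family $\Phi$ of convex functions on $\mathbb R$ with the following property. For each $\zeta\in\mathbb R$ there is a convex function $\varphi$ such that:*

(i) *$|t-\zeta|\le\varphi(t)\le2|t-\zeta|$;*

(ii) *$\varphi$ is $C^\infty$ away from $\zeta$, with $|\varphi^{(p)}(t)|\le K_p|t-\zeta|^{1-p}$ for $p\ge1$;*

(iii) *near each $t\ne\zeta$, $\varphi$ agrees with a member of $\Phi$.*

*Proof* Choose a rational $b$ with $b-2\zeta\in(1/3,2/3)$. Choose rationals $a_i$ such that

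$$2^{-i}<a_i-\zeta<2^{1-i},\qquad\sum_{i\ge1}2^{-i}(a_i-\zeta)=b-2\zeta.$$

To do so, keep the remainder after $i$ terms in $(4^{-i}/3,\,2\cdot4^{-i}/3)$. At each step, the permitted values of $a_i$ form a nonempty open interval.

For $t\ge\zeta$, set

$$\varphi(t)=2t-b+\sum_{i\ge1}4^{-i}\rho\big(2^i(a_i-t)\big).\tag{13}$$

This function is convex, vanishes at $\zeta$, and has derivative in $[1,2]$. Its $i$th summand is zero for $t-\zeta\ge3\cdot2^{-i}$ and affine for $t-\zeta\le2^{-i-1}$. The sum is therefore locally finite for $t>\zeta$. At most three terms contribute to a derivative of order $p\ge2$, and each contributes $O((t-\zeta)^{1-p})$.

Define $\varphi$ for $t\le\zeta$ by reflecting the construction for $-\zeta$. The two halves form a convex function. Let $\Phi$ consist of all partial sums (13) with rational parameters, together with their reflections. □

For $a>0$ put $N(a,b)=a+a\rho(b/a-1)$, and put $N(0,b)=b^+$. As a perspective function, $N$ is convex. It satisfies $N(a,b)\ge\max\{a,b\}$, equals $a$ for $b\le a/2$, and equals $b$ for $b\ge3a/2$. By convexity, it is nondecreasing in $a$. Let $\chi(s)=se^{-1/s}$ with $\chi(0)=0$. This function is convex and increasing on $[0,\infty)$.

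We use either of the functions

$$\Psi_0(a,b)=\max\{a,b\},\qquad\Psi_1(a,b)=\chi(N(a,b))\qquad(a\ge0,\ b\in\mathbb R).$$

Each is convex, nonnegative and nondecreasing in $a$. Each vanishes exactly when $a=0$ and $b\le0$, and satisfies

$$\Psi(a,b)=\Psi(a,0)\quad\text{for }b\le a/2.\tag{14}$$

There will be an unbounded and a bounded type of problem.

| Type | Range $J$ of $u$ | Affine functions $\mathcal L$ | Signs $\sigma_j$ |
|---|---|---|---|
| U | $[-1,\infty)$ | $-1-u,\ \ h-2$ | $1$ |
| B | $[-1,1]$ | $-1-u,\ \ u-1,\ \ h-2$ | $(-1)^j$ |

Choose integers $1\le i_1<i_2<\cdots$ and rational weights with $\eta_1=1$ and $0<\eta_{j+1}\le\eta_j/2$. Define

$$\varepsilon_j=4^{-i_j},\qquad\ell_j(x)=1-h-\varepsilon_j(2+\sigma_ju),$$

$$c_\infty(x)=\sum_{\ell\in\mathcal L}\Psi(\varphi(t),\ell(x))+\sum_{j\ge1}2^{-j}\Psi(\varphi(t),\eta_j\ell_j(x)).\tag{15}$$

Let $c_j$ be given by the same formula with all weights after $\eta_j$ replaced by zero. These functions are finite, convex and nonnegative.

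For $u\in J$, the quantities $\varepsilon_j(2+\sigma_ju)$ decrease to zero. The zero sets of $c_j$ and $c_\infty$ are therefore

$$C^j=\{(u,h,\zeta):u\in J,\ 1-\varepsilon_j(2+\sigma_ju)\le h\le2\},\qquad C^\infty=J\times[1,2]\times\{\zeta\}.$$

All the resulting problems are solvable. They have the following properties.

- In type U, each problem $c_j$ is consistent, whereas $c_\infty$ has gap $1$.
- In type B, all the sets are compact quadrilaterals. The unique solution of problem $c_j$ has first coordinate $(-1)^j$.

Since $|\ell_j(x)|\le2(1+\|x\|)$, identity (14) also gives

$$\varphi(t)>4\eta_{j+1}(1+\|x\|)\quad\Longrightarrow\quad c_\infty=c_j\text{ near }x.\tag{16}$$

**Lemma 4.2** *If $\Psi=\Psi_0$, each problem $c_j$ with $j<\infty$ has a linear error bound. If $\Psi=\Psi_1$, all the functions $c_j$ and $c_\infty$ are $C^\infty$.*

*Proof* For $\Psi_0$, the function $c_j$ is at least a positive multiple of the largest violation of the finitely many affine inequalities defining $C^j$. Hoffman's theorem gives the first assertion.

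For $\Psi_1$, consider $F(x)=N(\varphi(t),\ell(x))$, where $\ell$ is affine with coefficients bounded by $2$. Take a point where $F>0$. If $\ell>3\varphi/2$, then $F=\ell$ nearby. Otherwise, $0<\varphi\le F\le3\varphi/2$. By homogeneity, the derivatives of $N$ of order $p\ge1$ are then $O(\varphi^{1-p})$. Lemma 4.1 and the chain rule show, in both cases, that the derivatives of $F$ of order $p\ge1$ are $O(F^{1-p})$.

All derivatives of $\chi$ vanish at zero faster than any power. Thus every derivative of $\chi\circ F$ is $O(F^2)$ on bounded subsets of $\{F>0\}$, uniformly in $\ell$. Since $F$ is Lipschitz, induction on the order shows that $\chi\circ F$ is $C^\infty$, with all derivatives zero on $\{F=0\}$. The uniform bounds permit termwise differentiation in (15). □

### 4.2 Impossibility and the error bound criterion

Say that a method *succeeds* on a problem of type U if it finds the gap, and on a problem of type B if it solves it.

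**Lemma 4.3** *Fix a type, a choice of $\Psi$ and a local method. There is $\zeta$ for which one of the following holds.*

(a) *The method fails on some problem $c_j$ with $j<\infty$.*

(b) *There is a rule $\eta_{j+1}=\eta(i_1,\dots,i_j)$ such that the method fails on $c_\infty$ for every increasing sequence $\{i_j\}$.*

*Proof* We first choose the plane. Let $\mathcal F$ consist of all the formulas $c_j$ with $j<\infty$, with $\varphi$ replaced by the positive part of a member of $\Phi$. This family is countable and independent of $\zeta$. By Lemma 4.1(iii) and (16), every germ of $c_j$ or $c_\infty$ away from $t=\zeta$ is a germ of a member of $\mathcal F$.

For each finite list from $\mathcal F$, including the empty list, answer the successive queries using that list. The third coordinate of the next query is a random variable. These countably many variables have only countably many atoms in total. Choose $\zeta$ outside these atoms, and fix the corresponding $\varphi$.

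On each of our problems, the method then almost surely never queries the plane $t=\zeta$. Indeed, its first query in that plane would be preceded only by answers from $\mathcal F$.

Suppose that (a) is false. We define the rule recursively. Given $i_1,\dots,i_j$, the weights $\eta_1,\dots,\eta_j$ and the function $c_j$ are already determined. Consider the event

$$E_j(n)=\{\gamma_n<1/2\}\ \text{ in type U},\qquad E_j(n)=\{(-1)^ju_n>1/2\}\ \text{ in type B},$$

where $u_n$ is the first coordinate of the report $x_n$. Since the method succeeds on $c_j$, there is $n_j\ge j$ such that $E_j(n_j)$ has probability at least $0.72$ on that problem.

Almost surely, $\varphi(t)>0$ at all of the first $n_j$ queries. We can therefore choose a rational $\eta_{j+1}\in(0,\eta_j/2]$ such that, with probability at least $0.98$, all these queries satisfy the hypothesis of (16). On that event, the runs on $c_j$ and $c_\infty$ with the same seed agree through step $n_j$, whatever the later parameters are. Consequently, on $c_\infty$,

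$$\mathbb P(E_j(n_j))\ge0.7\qquad\text{for every }j.$$

In type U, Fatou's lemma gives $\mathbb P(\gamma_n\to1)\le0.3$. In type B, $|u_{n_j}-u_{n_{j+1}}|>1$ with probability at least $0.4$ for every $j$. Since $n_j\to\infty$, the reports converge with probability at most $0.6$. The method fails in both cases. □

**Theorem 4.4** *Let $A$ and $q$ be as in (12), and fix any local method.*

(a) *There is a convex $c\in C^\infty(\mathbb R^3)$ such that $C$ is a polyhedron, the problem is solvable, and the method does not find its gap.*

(b) *There is a convex $c\in C^\infty(\mathbb R^3)$ such that $C$ is a compact quadrilateral and the method does not solve the problem.*

*Proof* Apply Lemmas 4.2 and 4.3 with $\Psi=\Psi_1$, using type U for (a) and type B for (b). □

A method can report $\gamma_n=\operatorname{dist}(Ax_n,Q)$ in these examples. Hence (a) also excludes any method that always produces a minimizing sequence, even if that sequence need not converge.

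For a nonempty family $\Omega$ of moduli, let $\mathcal P(\Omega)$ be the class of solvable problems, in all finite dimensions, having an error bound in $\Omega$.

**Theorem 4.5** *The following statements are equivalent.*

(i) *Some local method solves every problem in $\mathcal P(\Omega)$.*

(ii) *Some local method finds the gap of every problem in $\mathcal P(\Omega)$.*

(iii) *The family $\Omega$ is dominated.*

(iv) *For some $\Lambda$, Algorithm 1 with $\gamma_n=\|r_n\|$ solves every problem in $\mathcal P(\Omega)$ and finds its gap.*

*Proof* Suppose that $\omega_*$ dominates $\Omega$. Every problem in $\mathcal P(\Omega)$ then has error bound $\omega_*$. By Lemma 2.2(ii), we can choose $\lambda_i\downarrow0$ with

$$\lambda_i^2+\widetilde\omega_*(\lambda_i)\le2^{-i}\lambda_i.$$

Let $\Lambda$ equal $\lambda_i$ on consecutive intervals of length $1/\lambda_i$. Then (4) and (7) hold, and Theorem 3.3 gives (iv). Choosing subgradients of least norm makes Algorithm 1 a local method, so (iv) implies (i) and (ii).

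Now assume (i) or (ii). Apply Lemma 4.3 with $\Psi=\Psi_0$, using type B for (i) and type U for (ii). By Lemma 4.2, all problems $c_j$ with $j<\infty$ belong to $\mathcal P(\Omega)$. Thus alternative (b) holds. Define

$$\delta_i=\min\big\{2^{-j-1}4^{-i}\,\eta(i_1,\dots,i_j):j\ge1,\ 1\le i_1<\dots<i_j=i\big\}.$$

The minimum is over a finite set, so $\delta_i>0$. Also, $\delta_i\to0$. We claim that each $\omega\in\Omega$ satisfies

$$\omega(\delta_i)<4^{-i}\quad\text{for all large }i.\tag{17}$$

Otherwise, choose $i_1<i_2<\cdots$ with $\omega(\delta_{i_j})\ge4^{-i_j}=\varepsilon_j$. We show that the resulting function $c=c_\infty$ has error bound $\omega$. This is a contradiction, because the method fails on it.

Let $\|x\|\le R$. From (15) and Lemma 4.1(i),

$$\operatorname{dist}(x,C^\infty)\le3c(x)+(1-h)^+.$$

It remains to bound $a=1-h$ when $a>0$. Put $K=2(2+R)$, and let $j\ge0$ be the least index with $K\varepsilon_{j+1}\le a$. Then $\ell_{j+1}(x)\ge a/2\ge a/K$, so

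$$c(x)\ge2^{-j-1}\eta_{j+1}\,a/K.$$

If $j=0$, this gives $a\le2Kc(x)$. If $j\ge1$, put $\mu=a/(K\varepsilon_j)<1$. Then $c(x)\ge\mu\delta_{i_j}$, and concavity gives

$$\omega(c(x))\ge\mu\,\omega(\delta_{i_j})\ge a/K.$$

Since $c(x)=O(\omega(c(x)))$ on bounded sets, the error bound follows. This proves (17).

Finally, define the modulus

$$\omega_*(s)=\sum_{i\ge1}4^{-i}\min\{1,s/\delta_i\}.$$

For small $s>0$, let $i$ be the largest index with $\delta_i\ge s$. Then $\delta_{i+1}<s$, and $i\to\infty$ as $s\downarrow0$. For each $\omega\in\Omega$ and all sufficiently small $s$, (17) yields

$$\omega(s)\le\omega(\delta_i)<4^{-i}\le4\omega_*(s).$$

Hence $\Omega$ is dominated. □

### 4.3 The role of dimension

**Theorem 4.6** *Let $k\ge1$ and $0\le d\le k$, and suppose that methods are given the set $Q$. There is a local method that solves all solvable problems with $C\subseteq\mathbb R^k$ and $\dim C=d$ if and only if $d\in\{0,1,k\}$. One deterministic method covers all three cases. In particular, all solvable problems in $\mathbb R^k$ can be solved by one such method if and only if $k\le2$.*

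*Proof* Suppose that $2\le d\le k-1$. Extend the problems of Theorem 4.4(b) by

$$\widehat c(x,x',x'')=c(x)+\|x''\|^2,\qquad x'\in\mathbb R^{d-2},\quad x''\in\mathbb R^{k-d-1},$$

and let $A$ ignore the new variables. The feasible sets have dimension $d$. A method solving all these problems would contradict Theorem 4.4(b).

Now let $\dim C\in\{0,1,k\}$. Query a fixed dense sequence in $\mathbb R^k$, and let $H$ be the intersection of the subgradient half-spaces obtained so far. These sets decrease to $C$, because a point with $c(x)>0$ is excluded by every sufficiently close query.

Let $B_j$ be the closed ball of radius $j$ about the origin. In stage $j$, continue until at least $j$ queries have been made and one of the following holds:

- (α) each point of $H\cap B_j$ is within $j^{-2}$ of a queried point at which $c\le0$;
- (β) all of $H\cap B_j$ is within $j^{-2}$ of one line.

Every stage ends by compactness. If $\dim C=k$, the feasible query points are dense in $C$, so (α) eventually holds. If $\dim C\le1$, then (β) eventually holds.

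Let $H_j$ be the set at the end of stage $j$. Until the next stage ends, report the minimizer $a_j$ over $H_j$ of

$$f_j(x)=\tfrac12\operatorname{dist}(Ax,Q)^2+\|x\|^2/j.$$

Let $b_j$ minimize $f_j$ over $C$, and let $x^\circ$ be the point of least norm in $S$. From $f_j(b_j)\le f_j(x^\circ)$ we get $\|b_j\|\le\|x^\circ\|$ and $\operatorname{dist}(Ab_j,Q)\to\Delta$. Hence $b_j\to x^\circ$.

Suppose that $\|a_j-b_j\|\ge\delta>0$ along a subsequence. Choose $a_j'\in[b_j,a_j]$ at distance $\delta$ from $b_j$, and put $m_j=(a_j'+b_j)/2$. Since $C\subseteq H_j$, convexity gives $f_j(a_j')\le f_j(b_j)$. Strong convexity then gives

$$f_j(m_j)\le f_j(b_j)-\frac{\delta^2}{4j}.\tag{18}$$

We claim that $\operatorname{dist}(m_j,C)\le2j^{-2}$ for large $j$ in the subsequence. The points $b_j$, $a_j'$, $m_j$ and $P_Ca_j'$ are bounded, so they eventually lie in $H_j\cap B_j$. The claim is immediate under (α).

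Under (β), note that $\|a_j'-P_Ca_j'\|\to0$, because $H_j$ decreases to $C$. For large $j$, the projection of $m_j$ onto the line therefore lies between the projections of $b_j$ and $P_Ca_j'$. Some point of $[b_j,P_Ca_j']\subseteq C$ has the same projection as $m_j$. This point is within $2j^{-2}$ of $m_j$, which proves the claim.

The functions $f_j$ are uniformly Lipschitz on bounded sets. The claim and (18) thus give $f_j(P_Cm_j)<f_j(b_j)$ for large $j$, a contradiction. Hence $a_j\to x^\circ$. □

In infinite dimensions, even quadratic data and a unique solution are insufficient.

**Proposition 4.7** *Let $e_1$ be a unit vector in $\ell^2$, and take $Ax=\langle x,e_1\rangle$ and $Q=\{1\}$. For every deterministic method using values and gradients of $c$, there is a continuous nonnegative quadratic form $c$ such that $S$ is a singleton and $\gamma_n\not\to\Delta$.*

*Proof* Consider

$$c(x)=\sum_{i\ge1}\big(\langle x,e_{i+1}\rangle-b_i\langle x,e_i\rangle\big)^2+\|x\|^2-\sum_{i\ge1}\langle x,e_i\rangle^2,$$

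where $\{e_i\}$ is orthonormal and $b_i\in\{1/2,2\}$. At step $n$, choose $e_{n+1}$ orthogonal to $e_1,\dots,e_n$ and to the first $n$ queries. The $n$th answer then depends only on $e_1,\dots,e_{n+1}$ and $b_1,\dots,b_n$.

Choose $b_n=1/2$ until the method reports $\gamma_n<1/2$. Then choose $b_n=2$ until $b_1\cdots b_n\ge1$, and repeat.

If a phase of the first kind never ends, the products $b_1\cdots b_n$ are square summable. Then $C$ is a line containing exactly one point with $Ax=1$. Thus $\Delta=0$, although eventually $\gamma_n\ge1/2$. Otherwise, $C=\{0\}$ and $\Delta=1$, although $\gamma_n<1/2$ infinitely often. □

## 5 Final remarks

Exact projections and subgradient half-spaces both suffice for consistent split feasibility problems in Euclidean spaces. For inconsistent problems they differ. Each solvable problem is solved by Algorithm 1 with a suitable step function, but no local method solves them all.

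The examples also apply beyond split feasibility. A problem of type B minimizes a linear function over $\operatorname{argmin}c$. Therefore no local method converges to a solution on all smooth convex simple bilevel problems in $\mathbb R^3$, even with a compact lower-level solution set.

The same problem is a variational inequality with a constant operator. Censor, Gibali and Reich [10] asked about replacing both projections of the extragradient method by subgradient projections. Theorem 4.4(b) shows that monotonicity, Lipschitz continuity and solvability alone cannot guarantee convergence for any method with only local access to the constraint function.

Our results concern convergence and give no rates in the inconsistent case. The hard sets have empty interior, which Theorem 4.6 shows to be unavoidable when $Q$ is known. The method in that theorem establishes existence and is not intended for computation. We have not classified the possible pairs $(\dim C,\dim Q)$ when both sets are accessed locally.
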